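# Planning among any number of random walkers in time subexponential in the horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that avoids randomly moving obstacles faces a number of futures that is exponential in the horizon $T$ and in the number of obstacles. Dynamic programming is exponential in the second quantity, and sparse sampling in the first. We show that both costs can be avoided when the obstacles ignore the agent and jointly perform a random walk with independent, identically distributed increments. For every $\alpha>0$, an agent with finite state set $S$ and action set $A$ can find an $\epsilon$-optimal policy in
$$\exp\big(T^{\alpha}\,\mathrm{polylog}(T|S||A|/\epsilon)\big)$$
operations. The number of obstacles affects only the cost of one operation. The dynamics and the bounded danger function may depend on the obstacles arbitrarily, with no smoothness, convexity or mixing assumption. The same bound holds for maximizing return under a constraint on the accident probability, up to a slack of $\epsilon$. The algorithm recycles sampled increments so that the branches of its search tree merge. The bound is asymptotic, and we make no claim of practical efficiency.

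## 1 Introduction

Safe control is often posed as a constrained Markov decision process (CMDP):
$$\max_\pi E^\pi[\text{return}]\quad\text{subject to}\quad E^\pi[\text{danger}]\le c. \tag{1}$$
Maeda, Watahiki, Okada and Koyama [1] split this problem into *reconnaissance*, which looks for the policy of least threat, and *planning*. They identify the main difficulty as the exponential growth of the future with its length and with the number of moving objects. Their remedy is to fix a baseline policy that does not look at the obstacles and to add up single-obstacle threats. This bounds the danger, but gives up optimality.

General methods retain one of the two exponentials. Sparse sampling [2] and scenario trees [3] do not depend on the dimension, but they are exponential in $T$. Random meshes [4,5] merge the branches, but need bounds on transition densities that typically deteriorate exponentially with the dimension.

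We ask whether one can plan near-optimally with neither exponential. We answer yes for obstacles that perform a random walk, and for any finite-state agent.

The starting observation is that a random walk forgets the order of its increments. If many branches of a search tree use the same increments in different orders, they reach the same position. But a planner that knows the reused increments can exploit them, and the resulting error can be amplified at every stage. We show how to remove this error while keeping the branches merged. The construction can then be applied to itself, which lowers the exponent of $T$ from $1$ to $2/3$, $1/2$, $2/5$, and so on.

The closest work is that of Chen and Goldberg [6] on optimal stopping, and of Cetin, Chen and Goldberg [7] on online packing. They allow arbitrary exogenous processes. They treat special decision problems, however, at a cost exponential in a power of $1/\epsilon$. To our knowledge, no dimension-free bound of the form $2^{o(T)}$ was known for a general finite-state agent driven by a random walk.

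For obstacles that ignore the agent and have i.i.d. increments, we obtain the following.

- The least threat, and a policy that attains it up to $\epsilon$, can be computed in time $\exp(T^{\alpha}\,\mathrm{polylog}(T|S||A|/\epsilon))$ for every $\alpha>0$.
- Problem (1) can be solved in the same time, up to a slack of $\epsilon$.
- The method also breaks the $2^n$ cost of dynamic programming over subsets when $n$ items arrive in random order.

## 2 Method

### 2.1 Problem formulation and setup

The obstacle configuration lies in a commutative monoid $(\mathcal X,+)$, such as $\mathbb R^{2N}$ for $N$ obstacles in the plane. It evolves as
$$X_{t+1}=X_t+\xi_{t+1},$$
where the increments $\xi_t$ are i.i.d. Their law is arbitrary, so different obstacles may be different and correlated.

At time $t<T$ the agent sees $X_t$ and its own state $s\in S$, and chooses $a\in A$. It incurs danger $d_t(X_t,s,a,\xi_{t+1})\in[0,1]$ and moves to $F_t(X_t,s,a,\xi_{t+1})\in S$. The functions $d_t$ and $F_t$ are only assumed measurable. Noise in the agent's own motion can be included in $\xi$.

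For a function $W(x,s)$, write
$$\Gamma_tW(x,s,a)=E_\xi\big[d_t(x,s,a,\xi)+W(x+\xi,F_t(x,s,a,\xi))\big].$$
The optimal *threat function* $\mathscr T$ and the optimal value $V$ are given by
$$V_T=0,\qquad \mathscr T_t=\Gamma_tV_{t+1},\qquad V_t=\min_a\mathscr T_t .$$

An *operation* is one sample of $\xi$, one addition in $\mathcal X$, one evaluation of $F_t$ or $d_t$, or one arithmetic step.

**Theorem 1.** *For every $\alpha>0$ there is a constant $C$ with the following property. Let $0<\epsilon<1$ and $L=2+\ln(T|S||A|/\epsilon)$. With $\exp(T^\alpha L^C)$ operations one can*

1. *estimate $V_0(X_0,s_0)$ within $\epsilon$, with probability at least $2/3$;*
2. *run one episode of a randomized policy whose expected total danger is at most $V_0(X_0,s_0)+\epsilon$.*

All proofs are in the appendix. There we first reduce to increments that are uniform on a finite alphabet $[Q]$. A position is then a multiset of symbols, and $+$ is multiset union. We work in this setting for the rest of Section 2.

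### 2.2 Properties of pools and certificates

A *pool* is a list of sampled increments. We use it in place of the future increments over an interval $[t_0,t_1]$ of length at most $2\ell$. A pool only slightly longer than $\ell$ cannot give accurate values, but it can halve the error of a lower bound.

**Definition 1.** A random function $W$ with $W_{t_1}=V_{t_1}$ is a *$(\lambda,\theta)$-certificate* if, for every $t_0\le t<t_1$ and every position $y$,
$$E\max_{s,a}\big(W_t-\Gamma_tW_{t+1}\big)^+\le\theta,\qquad E\max_s\big(V_t-W_t-\lambda\big)^+\le\theta .$$

Fix $p\le 1/e$ and put
$$\beta=\frac1{28\ell},\qquad J=\lceil\log_2(1/\beta)\rceil,\qquad m=\lceil 9\beta^{-1}\ln(1/p)\rceil,\qquad \phi(u)=\tfrac34u+\tfrac18u^2 .$$
Let $(h_i)_{i\in I}$ be i.i.d. symbols, where $|I|=(J+2)m$.

Given $W$ and $\lambda$, let $r_t$ be $(\Gamma_tW_{t+1}-W_t)/\lambda$ clipped to $[0,1]$. For $K\subseteq I$ with $|K|=m+t_1-t$, define $D^K_{t_1}=0$ and
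$$D_t^K(y,s)=\min\Big\{1,\ \min_a\Big[r_t(y,s,a)+\frac1{|K|}\sum_{i\in K}D_{t+1}^{K\setminus\{i\}}\big(y+h_i,F_t(y,s,a,h_i)\big)\Big]\Big\}. \tag{2}$$
This is the value of a problem whose increments are drawn from $K$ without replacement, and in which the agent may quit at cost $1$.

Let $\bar D_t^H$ be the average of $D_t^K$ over $K\subseteq H$. Let $H_j$ be a uniformly random subset of $I$ of size $(j+2)m$. Set
$$f_t=\sum_{j=1}^J2^{\,j-J-1}\,E_{H_j}\phi\big(\bar D_t^{H_j}\big),\qquad \mathrm{Round}(W)_t=W_t+\lambda\big(f_t-2\beta(t_1-t)\big). \tag{3}$$

**Lemma 2.** *If $W$ is a $(\lambda,\theta)$-certificate independent of $(h_i)_{i\in I}$, then $\mathrm{Round}(W)$ is a $(\lambda/2,\theta')$-certificate, where $\theta'=3\ell(\theta+2\lambda|S||A|p)$.*

Each use of a pool multiplies the probability of failure, and replacing the pool would stop the branches from merging. The next lemma shows that a pool can instead be repaired, by deleting a few entries and adding fresh ones.

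**Lemma 3.** *Let $\rho n_1\le n_0\le(1-\rho)n_1$ with $\rho>0$, and let $p<1/2$. Let $\mathcal A$ be a family that contains an i.i.d. multiset of size $n_1$ with probability at least $1/2$. There is $k=O(\rho^{-1}\ln^2(Qn_1/p))$, independent of $\mathcal A$, such that an i.i.d. multiset of size $n_0$ has the following property with probability at least $1-p$.*

*One can delete at most $k$ of its entries so that filling it up to size $n_1$ with i.i.d. symbols gives a member of $\mathcal A$ with probability at least $e^{-k}$.*

## 3 Reconnaissance with recycled increments

For the finite alphabet, put $L=2+\ln(TQ|S||A|/\epsilon)$. An *$\alpha$-solver* estimates $V_0(\emptyset,s)$ for all $s$ within $\epsilon$, with probability at least $2/3$, in $\exp(T^\alpha L^{O(1)})$ operations. It must also be *oblivious*: the positions at which it reads $F$ and $d$ depend only on its random bits and the size parameters.

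Backward induction over all multisets is a $1$-solver.

**Theorem 4.** *If there is an $\alpha$-solver with $\alpha\le1$, then there is a $\frac{2\alpha}{2+\alpha}$-solver.*

The new solver cuts time into $B$ blocks of length $\ell$, starting at times $t_b=b\ell$. Dangers are zero from time $T$ on. It computes an estimate $G_b(x,P)$ of $V_{t_b}(x,\cdot)$, where the pool $P$ is ordered from newest to oldest. The parameters $R$, $N$, $M$, $M_b$ and the notion of a *fair* set are fixed in Section 5.3.

**Algorithm 1: $G_b(x,P)$, memoized, with $G_b=0$ for $b\ge B$.**

1. **Repair.** For each edit in a list drawn once for block $b$, run steps 2–4. An edit deletes a few entries of $P$, adds symbols at the front until the length is $M_b$, and names a permutation $\pi$. Write $P$ for the edited pool and put $h_i=P_{\pi(i)}$. Split the first $M$ indices into $R$ equal groups.

2. **Coarse estimate on $[t_b,t_{b+2}]$.** Each position $y$ carries as a tag the set of pool entries spent to reach it. A step along $h_i$ in (2) spends that entry, and a step inside $\Gamma_t$ spends nothing.
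   - Set $W^0_t=0$ for $t<t_{b+2}$.
   - At time $t_{b+2}$, set $W^0=G_{b+2}(y,\,P\text{ without the spent entries})$ if the spent set is fair, and $W^0=0$ otherwise.
   - For $k=1,\dots,R$, set $W^k=\mathrm{Round}(W^{k-1})$, using $\lambda=T2^{1-k}$ and group $k$. Compute (2) with the $\alpha$-solver.

3. **Refinement on $[t_b,t_{b+1}]$.** Set $q^0_t=\Gamma_tW^R_{t+1}$, with empty tags. For $i=1,\dots,N$, let $q^i_t(y,s,a)$ be a Monte Carlo estimate of the cost of the following behavior: play $a$, act greedily for $q^{i-1}$ until $t_{b+1}$, and then pay $G_{b+1}(\cdot,P)$.

4. **Output of the trial.** Record $\min_aq^N_{t_b}(x,\cdot,a)$, clipped to $[0,T]$.

5. Return the coordinatewise minimum over all trials.

Step 3 evaluates genuine policies, so no trial can substantially underestimate the threat. One successful trial is therefore enough in step 5.

### 3.1 Variants of the algorithm

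#### 3.1.1 Constraint on the accident probability

Add rewards in $[0,1]$, with the same arguments as $d_t$. Let $\mathrm{OPT}(c)$ be the value of (1). If an accident incurs danger $1$ and leads to an absorbing state, and no other step incurs danger, the constraint bounds the accident probability.

**Corollary 5.** *In the setting of Theorem 1, suppose some policy has expected danger at most $c-\epsilon$. Within the same bound, and with probability at least $2/3$, one finds a policy with expected danger at most $c$ and expected return at least $\mathrm{OPT}(c-\epsilon)-\epsilon$.*

#### 3.1.2 Random arrival order

Suppose $n$ items arrive in uniformly random order, and $F,d$ depend on the new item and on the set of earlier items. Take $\mathcal X$ to be the subsets under union. Draw items with replacement, and treat a repeat as an idle step.

After $\lceil n\ln(n^2/\epsilon)\rceil$ steps, all items have arrived except with probability $\epsilon/n$. Theorem 1 therefore gives an $\epsilon$ approximation in time $\exp(n^\alpha\,\mathrm{polylog}(n|S||A|/\epsilon))$.

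#### 3.1.3 Increments that are not identically distributed

Independence alone is not enough for Theorem 1. The following example adapts the sum-check protocol [15] and secret sharing [16]. We include it only to mark the scope of the theorem.

**Proposition 6.** *With independent increments whose laws depend on $t$, and $|S|,|A|\le8T$, distinguishing $V_0=0$ from $V_0\ge3/4$ can require $2^{T-1}$ evaluations of $d$.*

## 4 Conclusion

For obstacles that perform a random walk and ignore the agent, near-optimal reconnaissance requires neither exponential. The exponent is an arbitrarily small power of the horizon times a polylogarithmic factor, and it does not involve the number of obstacles.

The power of the logarithm grows quickly as $\alpha$ decreases, and we do not know whether quasi-polynomial time is possible. The theorem does not cover obstacles that react to the agent. Nor does it cover obstacles with inertia and speed limits, as in the Jam experiment of [1].

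## 5 Appendix

Throughout, $\|\cdot\|$ is the maximum norm over states and actions.

### 5.1 Proof of Lemma 2

By rescaling, take $\lambda=1$. On $[0,1]$ the function $\phi$ is increasing and $1$-Lipschitz, and
$$\phi(u)\ge u-\tfrac18,\qquad E\phi(Y)=\phi(EY)+\tfrac18\mathrm{Var}\,Y. \tag{4}$$
Let $\hat Y$ be the mean of at least $m$ i.i.d. copies of $Y\in[0,1]$. By Bernstein's inequality, with probability at least $1-2p$,
$$|\hat Y-EY|\le\sqrt{\frac{2\,\mathrm{Var}Y\ln(1/p)}m}+\frac{2\ln(1/p)}{3m}\le\tfrac1{16}\mathrm{Var}\,Y+\beta. \tag{5}$$

We write $\preceq$ for an inequality that holds up to a nonnegative error, where the maximum of the error over $(s,a)$ has expectation at most $\theta+2|S||A|p$. This accounts for one use of Definition 1 and one use of (5).

**The first condition.** Fix $t,y,s,a$ and put
$$Y^H(\xi)=\bar D^H_{t+1}\big(y+\xi,F_t(y,s,a,\xi)\big),\qquad v_j=E_{H_j}\mathrm{Var}_\xi Y^{H_j}.$$
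Average (2) over $K\subseteq H_j$. The pair $(K\setminus\{i\},i)$ is a uniformly random disjoint pair inside $H_j$. It can be generated by choosing $H_{j-1}\subset H_j$, then a subset of $H_{j-1}$, then $i\in H_j\setminus H_{j-1}$. Hence
$$\bar D_t^{H_j}\le r_t+E_{H_{j-1}\subset H_j}\ \frac1m\sum_{i\in H_j\setminus H_{j-1}}Y^{H_{j-1}}(h_i).$$
The symbols in the last sum are independent of the function $Y^{H_{j-1}}$. Moreover, the average of $Y^{H_{j-1}}$ over $H_{j-1}\subset H_j$ is $Y^{H_j}$. So (5) gives
$$\bar D_t^{H_j}\preceq E_\xi Y^{H_j}+r_t+\beta+\tfrac1{16}E_{H_{j-1}\subset H_j}\mathrm{Var}_\xi Y^{H_{j-1}}.$$
The last three terms are nonnegative. Applying $\phi$, using (4), and averaging over $H_j$, we obtain
$$E_{H_j}\phi(\bar D_t^{H_j})\preceq E_{H_j}E_\xi\phi(Y^{H_j})+r_t+\beta+\frac{v_{j-1}}{16}-\frac{v_j}8 .$$

Sum these inequalities with the weights in (3). The weights double from one level to the next, so the variance terms telescope to at most $2^{-J}\le\beta$. Thus
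$$f_t(y,s)\preceq r_t+E_\xi f_{t+1}(y+\xi,F_t)+2\beta .$$
Since $r_t\le(\Gamma_tW_{t+1}-W_t)+(W_t-\Gamma_tW_{t+1})^+$, the first condition holds for $\mathrm{Round}(W)$.

**The second condition.** Let $u$ be $V-W$ clipped to $[0,1]$. The Bellman equation and the second condition for $W$ give
$$u_t\preceq r_t+E_\xi u_{t+1}(y+\xi,F_t)$$
for every action. When $r_t=1$ this is immediate, because $u_t\le1$.

Consider a node reached in (2). Its unspent symbols are independent of its position and of $u$, and there are at least $m$ of them. Apply $\phi$ and (4), and then apply (5) to $\phi(u_{t+1})$, whose variance is at most that of $u_{t+1}$. This yields
$$\phi(u_t)\preceq r_t+\frac1{|K|}\sum_{i\in K}\phi(u_{t+1})\big(y+h_i,F_t(y,s,a,h_i)\big)+\beta .$$
Also $\phi(u_t)\le1$. Backward induction in (2) now gives $\phi(u_t)\le D_t^K+2\ell\beta$, up to $2\ell$ error terms of the kind above.

By (4), up to these errors,
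$$f_t\ge\bar D_t^I-\tfrac18-\beta\ge u_t-\tfrac14-3\ell\beta .$$
Therefore $V_t-\mathrm{Round}(W)_t\le\frac14+7\ell\beta=\frac12$, up to at most $2\ell+1$ error terms. ∎

### 5.2 Proof of Lemma 3

Replace each symbol by $\lceil4n_1^2/p\rceil$ copies, giving a ground set of size $n$. Any $2n_1$ independent draws from it are distinct with probability at least $1-p/2$.

Suppose the multisets without the stated property have probability greater than $p$. They lift to a family $\mathcal B$ of $n_0$-subsets of density at least $p/2$. Similarly, $\mathcal A$ lifts to a family of $n_1$-subsets of density at least $1/4$.

Let $X$ and $Y$ be uniform on these two families, viewed as binary strings. Let $a_i$ and $b_i$ be the conditional probabilities that their $i$th bits equal $1$, each given its own earlier bits. Put $a_0=n_0/n$ and $b_0=n_1/n$.

A binomial variable with $n$ trials equals its mode with probability at least $1/(n+1)$. The chain rule for relative entropy therefore gives
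$$\sum_{i=1}^nE\big[\mathrm{kl}(a_i\|a_0)+\mathrm{kl}(b_i\|b_0)\big]=O(\ln n). \tag{6}$$

**A coupling.** Couple $X$ and $Y$ bit by bit, using a common uniform variable for each bit. The conditional probabilities of the pairs $11,01,00,10$ are
$$z=\big(\min(a_i,b_i),\ (b_i-a_i)^+,\ 1-\max(a_i,b_i),\ (a_i-b_i)^+\big).$$
Compare them with the weights
$$w=(a_0,\ b_0-a_0,\ 1-b_0,\ n^{-2}).$$
Put $\Delta=\max(|a_i-a_0|,|b_i-b_0|)$.

In each of the first three cells, $|z-w|\le2\Delta$ and $w\ge\max(\rho b_0,1/n)$. For these cells,
$$z\ln(z/w)\le(z-w)+\min\{(z-w)^2/w,\ |z-w|\ln n\},$$
and the three differences $z-w$ have nonpositive sum. In the fourth cell,
$$z\le(2\Delta-\rho b_0)^+\le\min\{2\Delta,\ \Delta^2/(\rho b_0)\},\qquad z\ln(z/w)\le2z\ln n .$$
Together these give
$$\sum z\ln(z/w)=O(\rho^{-1}\ln n)\min\{\Delta,\Delta^2/b_0\}.$$

The inequality $\mathrm{kl}(a\|a')\ge(a-a')^2/(2(a+a'))$ shows that
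$$\min\{\Delta,\Delta^2/b_0\}\le6\big[\mathrm{kl}(a_i\|a_0)+\mathrm{kl}(b_i\|b_0)\big].$$
By (6), the chain rule and Jensen's inequality,
$$w^{\otimes n}(\mathcal B\times\mathcal A)\ge e^{-k_0},\qquad k_0=O(\rho^{-1}\ln^2n).$$

**The contradiction.** Take $k=\lceil k_0\rceil+2$, and group the pairs $(X,Y)$ by the deleted set $Z=X\setminus Y$. The weight of one group is $n^{-2|Z|}$ times a probability measure. Under that measure, given $X$ and $|Y\setminus X|$, the set $Y\setminus X$ is uniform in the complement of $X$.

An i.i.d. filling is distinct and avoids $X$ with probability at least $1/2$. So if $|Z|\le k$, the definition of $\mathcal B$ bounds the contribution of the group by $2e^{-k}n^{-2|Z|}$. Finally,
$$\sum_Zn^{-2|Z|}\le2,\qquad \sum_{|Z|>k}n^{-2|Z|}\le e^{-k}.$$
Thus $e^{-k_0}\le5e^{-k}$, which is false. ∎

### 5.3 Proof of Theorem 4

All implied constants may depend on the given $\alpha$-solver.

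#### A margin

We first arrange the following for some $\gamma$ with $e^{-O(L)}\le\gamma\le1$.

> **(M)** From any time, position, state and action, the probability that some action at the next step has a gap $\mathscr T-V$ in $(0,4\gamma]$ is at most $1/(50T^2)$.

Put $n_g=50T^2|A|^2$ and $\mu=\epsilon/(4T|A|)$. Attach to each increment an independent uniform $g\in\{1/n_g,\dots,1\}$, and store the latest $g$ in the agent's state. Number the actions $1,\dots,|A|$, and replace the danger by $(d+\mu ga)/2$.

The difference between the threats of two actions is affine in $g$, with slope at least $\mu/2$ in absolute value. With $\gamma=\mu/(20n_g)$, it lies in $[-4\gamma,4\gamma]$ for at most one value of $g$. This gives (M).

Apart from the factor $1/2$, values change by at most $\epsilon/4$, and $L$ changes by a constant factor. We may therefore assume (M).

#### Parameters

Set
$$\ell=\lceil T^{2/(2+\alpha)}\rceil,\qquad B=\lceil T/\ell\rceil,\qquad R=\lceil\log_2(2T/\gamma)\rceil,$$
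$$\zeta=\frac{\min(\gamma,\epsilon)}{6T(6\ell)^R},\qquad N=\lceil\log_2(2/\zeta)\rceil,\qquad p=e^{-C_0L^3},$$
where $C_0$ is a large constant. Then $R=O(L)$, and both $N$ and $\ln(1/\zeta)$ are $O(L^2)$.

If $T$ is below a fixed power of $L$, the $1$-solver is fast enough. So we may assume $\ell\ge2R$ and $e^{-\ell}\le\zeta/(8T)$.

With $J$ and $m$ as in Section 2.2, put
$$M=R(J+2)m=\ell L^{O(1)},\qquad M_b=M+(b+1)\lceil M/B\rceil .$$
Since $B\le M$, we have $M_b\le3M$ for $b<B$. A call to $G_b$ always has a pool whose length lies in $[M/2,M_{b-1}]$. The root call is $G_0(\emptyset,P)$, with $P$ i.i.d. of length $M=M_{-1}$.

Put $\sigma=\ell/(12M)$ and $j_0=\lceil4\sigma^{-1}\ln(3M/p)\rceil$. A set of at most $2\ell$ pool entries is *fair* if, for every $j\ge j_0$, it contains at least $\sigma j$ of the $j$ oldest entries.

Consider a uniformly random set whose size is fixed between $\ell/2$ and $2\ell$. Its expected intersection with the $j$ oldest entries is at least $2\sigma j$. By the Chernoff bound for sampling without replacement [14], it is unfair with probability at most $p$.

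#### Sampling

The recursion (2) is an instance of our problem with alphabet $K$ and horizon $16\ell$. A repeated symbol is an idle step, and quitting leads to an absorbing state. The process stops after $t_1-t$ distinct symbols. Each draw is new with probability at least $1/2$, so the horizon is too short with probability at most $e^{-\ell}$. The $\alpha$-solver therefore estimates $D^K$ within $\zeta/(4T)$ in $\exp(\ell^\alpha L^{O(1)})$ operations.

Up to the factor $1-2^{-J}$, the function $f_t$ is the expectation of
$$\tfrac34D^K+\tfrac18D^KD^{K'},$$
over a random $j$, a random $H_j$, and independent $K,K'\subseteq H_j$. We estimate it by sampling.

For each block, round and refinement step, draw the samples and the solver's random bits **once**, and use them for all arguments $(x,P,\pi,t,y,\text{tag},s,a)$. Draw them in order of dependence, so that the function being estimated is already fixed.

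There are $\exp(TL^{O(1)})$ arguments. By Hoeffding's inequality and medians, $\exp(L^{O(1)})$ samples and repetitions suffice for the following. With probability at least $1-1/(20B)$, every evaluation of Round and every Monte Carlo average in block $b$ has error at most $\zeta$. The one-step expectations $\Gamma_t$ are computed exactly. We condition on these events.

#### Correctness

Let $\delta_b=3\zeta(B-b)^+$, so that $\delta_b\le3T\zeta\le\epsilon/2$. We prove two statements by backward induction on $b$, for every $x$ and every admissible pool length.

- **(I1)** Every pool $P$ satisfies $G_b(x,P)\ge V_{t_b}(x)-\delta_b$.
- **(I2)** With probability at least $1-p$, an i.i.d. multiset satisfies $G_b(x,P)\le V_{t_b}(x)+\delta_b$ for all its orderings $P$.

Both are trivial for $b\ge B$. Statement (I1) follows from (I1) for $b+1$, because step 3 estimates the cost of a policy within $\zeta$.

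For (I2), fix $x$ and consider one trial. Let its edited pool be an i.i.d. multiset of size $M_b$, ordered by an arbitrary rule, and let $\pi$ be uniform. Then $(h_i)$ is an i.i.d. sequence.

Say that a random error $e\ge0$ has *type $(\tau,\theta)$* if $E(e-\tau)^+\le\theta$. Types are preserved by averaging, and they add under sums.

*The coarse estimate.* Let $\bar W^k$ be the result of $k$ exact rounds, started with the true terminal value $V_{t_{b+2}}$. The function $\bar W^0$ is a $(T,0)$-certificate. By Lemma 2, $\bar W^R$ is a $(\gamma/2,\,pe^{O(L^2)})$-certificate.

Summing its first condition along an optimal policy also bounds $(\bar W^R-V)^+$. Hence $\|\bar W^R-V\|$ has type $(\gamma/2,\,pe^{O(L^2)})$ at every fixed time and position.

To compare $W^k$ with $\bar W^k$, define a *$k$-point* as a tagged position reached from $(t_b,x)$ by a fixed sequence of steps. Each step either adds an independent uniform symbol, or spends a new index from a group numbered above $k$. At most $R-k$ steps of the first kind may occur after time $t_{b+1}$. We claim that at every $k$-point
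$$\|W^k-\bar W^k\|\ \text{ has type }\ \big((6\ell)^k\,3T\zeta,\ (6\ell)^k\,2Tp\big). \tag{7}$$

For $k=0$, only time $t_{b+2}$ matters. The spent set has size between $\ell/2$ and $2\ell$, and it occupies uniformly random places in $P$. It is therefore fair except with probability $p$. The unspent entries are i.i.d. and independent of the position. So (I1) and (I2) for $b+2$ give (7).

For the inductive step, clipping, minimization and $\phi$ are all $1$-Lipschitz. By (2) and (3), the error at a $k$-point is at most $\zeta$ plus $4\ell+1$ averages of errors at $(k-1)$-points. This proves (7).

By the choice of $\zeta$, the error $\|q^0-\mathscr T\|$ has type $(\gamma,\,pe^{O(L^2)})$ at every position reached by independent increments within block $b$.

*The refinement.* Suppose $e=\|q^{i-1}-\mathscr T\|$ has type $(\tau,\theta)$ at these positions, with $\tau\le\gamma$. The gap of a greedy action is at most $2e$. Considering the cases $e\le2\tau$ and $e>2\tau$, this gap is at most
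$$4\tau\cdot\mathbf 1\{\text{some action has a gap in }(0,4\gamma]\}+4(e-\tau)^+ .$$
The excess cost of a policy is the expected sum of its gaps, plus the error in its terminal payment. The terminal position is independent of $P$. So (M), (I1) and (I2) show that $\|q^i-\mathscr T\|$ has type
$$\Big(\delta_{b+1}+\zeta+\frac{\tau}{12T},\ \ Tp+4\ell\theta\Big).$$
The first entry remains at most $\gamma$.

After $N$ steps the type is $(\delta_{b+1}+2\zeta,\ pe^{O(L^3)})$, where the implied constant does not depend on $C_0$. Choose $C_0$ so that the second entry is at most $\zeta/4$. By Markov's inequality, the trial *succeeds*, meaning that its output is at most $V_{t_b}(x)+\delta_b$, with probability at least $3/4$.

*The repair.* Let $\mathcal A_x$ be the family of multisets of size $M_b$ for which every ordering succeeds for at least half of the permutations $\pi$. The bound $3/4$ holds for every ordering rule, including the worst one. So $\mathcal A_x$ has probability at least $1/2$.

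Lemma 3 applies with $\rho=1/(6B)$, and gives $k=BL^{O(1)}$. Draw $\exp(BL^{O(1)})$ independent pairs $(z,\pi)$, where $z\in[Q]^{M_b}$ and $\pi$ are uniform. The list of edits combines each pair with each deletion of at most $k$ places. The added symbols are the prefix of $z$ of the required length.

If a pool has the property in Lemma 3, each pair gives a successful trial with probability at least $e^{-k}/2$. By a union bound over all $(x,P)$, every such pool has a successful trial, except with probability $1/(20B)$. This proves (I2).

The root estimate is thus within $\epsilon$ with probability at least $1-\frac1{10}-p\ge\frac23$.

#### Running time

Put $\mathcal E=\ell^\alpha L^{O(1)}$. The $\alpha$-solver is oblivious and its random bits are shared. Hence the index sets spent in one round belong to a fixed family of size $e^{\mathcal E}$. The same holds, after increasing $\mathcal E$ by a factor $R$, for the whole of step 2.

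Apart from lookups of $G_{b+1}$ and $G_{b+2}$, one call therefore costs $\exp(\mathcal E+BL^{O(1)})$ operations. It remains to count the distinct calls $(b,x,P)$. Each is reached through at most $B$ earlier calls, and we describe it in three parts.

1. **For each earlier call,** record the edit, the deleted symbols, the block called next, the number of spent entries, and the increments not taken from the pool. These increments consist of at most $N$ segments of stored sample paths and at most $R+1$ single symbols. This takes $B^2L^{O(1)}$ bits in total.

   The record determines the multiset $x+P$, because spending an entry only moves it from $P$ to $x$.

2. **Record the last $n_*=\lceil\sigma^{-1}\ln(3M)\rceil$ spent sets.** Since $n_*=L^{O(1)}$, this takes $\ell^\alpha L^{O(1)}$ bits.

3. **Record the surviving old entries.** Call an entry old if it was present just before the first of those spent sets was removed. New entries are added at the front, so the old entries always form a suffix of the pool.

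   While this suffix has length at least $j_0$, each fair removal shrinks it by a factor $1-\sigma$. So fewer than $j_0=L^{O(1)}$ old entries survive, and we list them.

Replay the recent edits and removals on a list of placeholders for the old entries, and fill in the survivors from part 3. This recovers $P$. If there were fewer than $n_*$ removals, replay from the root pool instead. Part 1 then recovers $x$.

The number of calls, and the total running time, are therefore
$$\exp\big((B^2+\ell^\alpha)L^{O(1)}\big)=\exp\big(T^{2\alpha/(2+\alpha)}L^{O(1)}\big).$$
Dangers and transitions are read for all states and actions, at positions determined by the random bits alone. So the new solver is oblivious. ∎

### 5.4 Proofs of Theorem 1 and Corollary 5

**Theorem 1.** Iterating Theorem 4 gives a $\frac2{j+2}$-solver for every $j\ge0$.

To reach a finite alphabet, draw $Q$ increments and use the uniform law on them. Fix a multiset of fewer than $T$ sample indices, together with a state and an action. The samples with other indices are independent of the resulting position.

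By Hoeffding's inequality, the empirical and true expectations of $d_t+V_{t+1}$ at that position differ by at most $T^2/Q+\epsilon/(4T)$, except with probability
$$2\exp\big(-(Q-T)\epsilon^2/(8T^4)\big).$$
There are at most $(Q+1)^T|S||A|$ such choices. So for some $Q=\mathrm{poly}(T,1/\epsilon,\ln|S||A|)$, all these differences are at most $\epsilon/(2T)$, with probability at least $0.99$. By backward induction, the empirical and true initial values then differ by at most $\epsilon/2$.

Since $\ln Q=O(L)$, applying the solver and taking medians proves the first claim.

For the second claim, note that $\mathscr T_t(x,s,a)$ is the value of an instance whose first action is forced. At each step, estimate all these values within $\epsilon/(4T)$, with total failure probability $\epsilon/(2T^2)$, and act greedily. Each step adds at most $\epsilon/T$ to the expected danger. ∎

**Corollary 5.** Put $\eta=\epsilon/5$, and call $T$ minus the return the *loss*. For each $w$ on a grid of mesh $\eta/T$ in $[0,1]$, Theorem 1 gives an $\eta$-optimal policy for
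$$w\cdot\text{danger}+(1-w)\cdot\text{loss}.$$
Estimate the danger and the loss of each of these policies within $\eta$, by simulation.

Let $z^*$ be the danger–loss pair of an optimal policy for the threshold $c-\epsilon$. For every $w\in[0,1]$, some estimated pair $\hat z$ satisfies
$$\langle(w,1-w),\,\hat z-z^*\rangle\le4\eta .$$
By the minimax theorem, some mixture of the estimated pairs is at most $z^*+4\eta$ in both coordinates.

Choose the mixture of least estimated loss among those with estimated danger at most $c-\eta$. This is a linear program, and its solution has the stated properties. ∎

### 5.5 Proof of Proposition 6

Take a prime $q\in[4T,8T]$, put $k=T-1$, and let $S=A=\mathbb F_q$. At step $t\le k$, coordinate $t$ of the configuration receives a uniform nonzero increment $\xi_t$. The agent starts at $0$ and moves from $s$ to $s+a\xi_t$.

Label the tree of increment sequences by
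$$g(\emptyset)=g_0,\qquad g(u,\xi)=g(u)+a_u\xi,$$
where the slopes $a_u$ are independent and uniform. The last step has danger $1$ unless $s=g(\xi_1,\dots,\xi_k)$. All other dangers are zero.

If $g_0=0$, playing the slopes gives danger $0$. If $g_0=1$, a nonzero discrepancy is cancelled by at most one value of the next increment. The danger is then at least $1-k/(q-1)\ge3/4$.

For any set of fewer than $2^k$ leaves, some labeling has root value $1$ and vanishes on that set. Indeed, at most one child of the root has $2^{k-1}$ or more of these leaves below it. Choose the slope that gives this child the label $0$, and use induction and scaling for the other children.

Adding this labeling is a bijection between the two cases that preserves the observed leaves. So fewer than $2^k$ evaluations, even adaptive ones, give no information about $g_0$. ∎

### 5.6 Related works

Our model is an MDP with exogenous inputs. Sinclair et al. [8] study hindsight planning in such models, with guarantees that contain a hindsight bias. The regret bounds of Maran, Salaorni and Restelli [9] depend on the number of exogenous states. Recombining trees for low-dimensional walks are classical [17].

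Several of our tools adapt known ideas. Improving a lower bound through an information relaxation and reduced costs follows [10,6,11]. Averaging over sub-pools is Hoeffding's device for U-statistics [14], and step 3 is iterated rollout [18]. Lemma 3 is a relative of reverse hypercontractivity [12], and its proof uses Marton's sequential coupling [13]. It differs from the usual statement in that almost no entries may be removed, which is what keeps our branches merged.
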